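# Minority Game with random histories: the efficient phase and its period-two dynamics at small $2^m/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minority game with the original one-point reward, randomly drawn histories and a fixed number $s\ge2$ of strategies per agent. The mean-field calculation of Caridi and Ceva replaces the agents by the whole pool of strategies and assumes a period-two dynamics. We justify both steps over an infinite time, with errors controlled by $z=2^m/N$ alone. Outside an event of probability exponentially small in $2^m$, the game is informationally efficient when $z$ is below a constant and inefficient when $z$ is above a larger one. For small $z$ and equal initial scores, the period-two rule fails with frequency $O(z)$, and $\sigma^2/N=[\mu_s^2+O(\sqrt z+2^{-m/2})]/z$, where $\mu_s$ is the expected maximum of $s$ standard Gaussians. For Gaussian initial scores of variance proportional to $N$, we find the limit of $\sigma^2/N$ as $z\to0$ and $m\to\infty$. It lies below the random-choice value when that variance is large enough. Real histories are not covered.

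## I. Introduction

In the minority game of Challet and Zhang [1], an odd number $N$ of agents repeatedly choose side 0 or side 1, and the smaller group wins. Before choosing they see one of $H=2^m$ *histories*. A *strategy* assigns a side to each history. Every agent receives $s$ independent, uniformly random strategies and keeps them forever. A strategy earns a virtual point whenever it names the winning side. Each agent follows her best strategy, breaking ties uniformly at random.

In the original game the history is the string of the last $m$ winning sides. Throughout this paper we use Cavagna's version [2], in which it is drawn uniformly and independently at each step.

If $N_0$ and $N_1$ are the sizes of the two groups, the waste of resources is measured by

$$
\sigma^2=\lim_{T\to\infty}\frac1T\sum_{t=1}^T(N_1-N_0)^2 .
$$

Agents who toss coins obtain $\sigma^2=N$. Simulations [2–4] show two regimes, governed by $z=H/N$. At small $z$ the game is *informationally efficient*: every history is followed by each side with frequency exactly $1/2$. Here $\sigma^2/N$ grows roughly as $1/z$. There is also a *period-two dynamics* (PTD): an even occurrence of a history tends to reverse the outcome of the preceding occurrence. We write $\Pi$ for the long-run fraction of even occurrences that do so. At large $z$ the outcomes are predictable.

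Several methods have been applied to these observations. Replica and generating-functional calculations, for a reward linear in $N_1-N_0$ and $s=2$, place the transition at $z\approx0.3374$ [5,6]. Mean-field and crowd–anticrowd arguments account for the $1/z$ law [4,7]. Caridi and Ceva [8] measured $\Pi$ as a function of $z$. They then computed $\sigma$ by assuming PTD and replacing the agents by the pool of all possible agents. Acosta, Caridi, Guala and Marenco [9] proved PTD for the game containing that whole pool, which has about $4^H/2$ players. They also derived a formula for random histories by treating the real population as a statistical sample. The simulations of Ho et al. [10] indicate that the scaling in $z$ holds at small $z$ for random histories but not for real ones. Unequal initial scores were studied in [11,12].

To our knowledge, neither efficiency, PTD nor the $1/z$ law has been proved for this game when $N$ is proportional to $H$. The obstacle is that the same sample of agents is used forever, and the scores adapt to its defects. The pool produces a restoring force of order $N/\sqrt H$ on each history. A bound on the sampling error that is valid in every state is of order $\sqrt{NH}$, which is much larger. It is not even clear that the scores stay under control.

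Our approach rests on one observation. In every state, the histories on which the sample pushes the wrong way carry only a fraction $O(z)$ of the *squared* imbalance. A Lyapunov function of *cubic* growth has increments with exactly these weights. For fixed $s$, and outside an event of probability exponentially small in $H$, this gives the following.

- The game is efficient if $z$ is below a constant, and inefficient if $z$ is above a larger constant (Theorems 1 and 2).
- For small $z$ and equal initial scores, $\Pi\ge1-O(z)$, and the pool formula for $\sigma^2$ has relative error $O(\sqrt z)$ (Theorems 1 and 3).
- For small $z$, sufficiently diverse Gaussian initial scores give $\sigma^2<N$ (Theorem 4).

Section II determines where the game spends its time, and Sec. III computes $\sigma$. Two uniform sampling estimates are proved in the Appendix.

## II. The states visited by the game

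We code the sides as $\pm1$, so that the strategies $x_{ij}$ ($i\le N$, $j\le s$) are independent and uniform in $\{-1,1\}^H$. As in [8], let $a_t(k)$ be the number of wins of side 1 after history $k$, minus the number of wins of side 0. Thus $a_0=0$, and strategy $x$ has $(t+x\cdot a_t)/2$ virtual points.

We allow initial scores, and rank the strategies by

$$
x_{ij}\cdot a_t+b_{ij}.
$$

The $b_{ij}$ are independent centered Gaussians of variance $B^2$, independent of the strategies. The usual game has $B=0$. We call $(x,b)$ the *sample*.

Let $A\in\mathbb Z^H$ be the sum of the $N$ strategies in use. When history $k$ is drawn, $N_1-N_0=A(k)$, and

$$
a(k)\ \longrightarrow\ a(k)-\operatorname{sgn}A(k).
$$

Given the sample, $a_t$ is a Markov chain on $\mathbb Z^H$. Efficiency means that $a_T/T\to0$. Strict PTD means that $|a_t(k)|\le1$ always.

We use the following conventions.

- The constants $c,C>0$ depend only on $s$ and may change from line to line.
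- A property holds for a *typical sample* if it fails with probability at most $Ce^{-cH}$. Given the sample, statements about trajectories hold almost surely.
- Norms are Euclidean unless marked otherwise, and $v_W$ is the restriction of $v$ to a set $W$ of histories.
- Brackets $\langle\cdot\rangle$ average over the breaking of ties in a given state.

The pool enters through $g(a)$, the expected strategy used at state $a\in\mathbb R^H$ by a freshly drawn agent. The sample follows the pool simultaneously in all states.

**Lemma 1.** *Let $z\le\zeta\le1$. Outside an event of probability $Ce^{-\zeta N}$,*

$$
\big\langle\|A-Ng(a)\|^2\big\rangle\le C\zeta N^2\qquad\text{for all }a\in\mathbb Q^H. \tag{1}
$$

The proof is in the Appendix. We take $\zeta=z$ unless we say otherwise. The next lemma shows that the pool always pushes $a$ toward zero.

**Lemma 2.** *We have $\|g(a)\|\le\sqrt s$. If $a(k)=0$, then $g_k(a)=0$. Otherwise $g_k(a)$ has the sign of $a(k)$, and*

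$$
|g_k(a)|\ge \frac{c\,|a(k)|}{\|a\|+B}. \tag{2}
$$

*Proof.* For a unit vector $y$ we have $y\cdot g\le\mathbb E\max_j|y\cdot x_j|\le\sqrt s$. If $a(k)=0$, the choice of strategy is independent of the entries $x_j(k)$, so $g_k=0$. By symmetry it remains to treat $h=a(k)>0$.

Put $\rho=\|a\|+B$, and let $v_j$ be the score of strategy $j$ without the contribution of history $k$. The $v_j$ are i.i.d., centered, and of variance at most $\rho^2$. They are independent of the uniformly random set $Q=\{j:x_j(k)=1\}$.

Given $v$, let $p(Q)$ be the probability that the chosen strategy lies in $Q$, when the scores in $Q$ are raised by $h$ and the others are lowered by $h$. Since $Q$ and $Q^c$ have the same law,

$$
g_k=\mathbb E\,[\,p(Q)+p(Q^c)-1\,].
$$

One of $Q,Q^c$ contains a maximizer of $v$, and for that set $p=1$. So the bracket is nonnegative. It equals 1 if both sets are nonempty and the maxima of $v$ over them differ by less than $2h$.

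Let $\theta$ be a median of $v_1$. By Chebyshev's inequality, $|\theta|\le2\rho$ and $\mathbb P(\theta\le v_1\le2\rho)\ge1/4$. Divide $[\theta,2\rho]$ into at most $5\rho/h$ intervals of length at most $h$. By Cauchy–Schwarz, $v_1$ and $v_2$ fall in the same interval with probability at least $h/(80\rho)$. Independently, with probability at least $2^{1-s}$, all other $v_j$ are at most $\theta$ and $x_1(k)\ne x_2(k)$. On the intersection of these events the bracket is 1. ∎

Let $W_0=\{k:a(k)A(k)<0\}$ be the set of histories on which a nonzero imbalance would grow. On $W_0$ the numbers $A(k)$ and $g_k(a)$ have opposite signs, so $|A(k)-Ng_k|\ge N|g_k|$. For $z\le1$ and a typical sample, (1) and (2) therefore give

$$
\big\langle\|a_{W_0}\|^2\big\rangle\le Cz\,\big(\|a\|^2+B^2\big)\qquad\text{for all }a\in\mathbb Z^H. \tag{3}
$$

A bound of this kind confines the dynamics. We allow an arbitrary center, which will be needed in Sec. III.

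**Lemma 3.** *Fix the sample and a point $a^*\in\mathbb R^H$. Put*

$$
d=a-a^*,\qquad W=\{k:d(k)A(k)<0\},\qquad R(a)=\sum_k\big(|d(k)|-1\big)_+^2 .
$$

*Suppose that $\langle\|d_W\|^2\rangle\le\delta\|d\|^2+M$ on $\mathbb Z^H$, where $0\le\delta\le1/8$ and $M\ge0$. Then $a_t$ enters a positive recurrent class, the game is efficient, and the limits $\sigma^2$ and $\Pi$ exist. The invariant law $\pi$ of that class satisfies*

$$
\pi(R)\le8\delta H+4M,\qquad \sigma^2=\frac1H\,\pi\big\langle\|A\|^2\big\rangle. \tag{4}
$$

*Under $\pi$, the parities of the $a(k)$ are independent fair bits.*

*Proof.* Define

$$
V(a)=\sum_k\psi(|d(k)|),\qquad \psi(u)=\sum_{j\ge1}(u-j)_+^2 .
$$

A step on $k\in W$ raises $V$ by $d(k)^2$. A step on $k\notin W$ lowers it by $(|d(k)|-1)_+^2$. This includes the case $|d(k)|<1$, where $\psi$ vanishes both before and after the step.

Average over the uniform history and use $\|d\|^2\le2R+2H$. This gives

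$$
H\,\mathbb E\big[V(a_{t+1})-V(a_t)\mid a_t=a\big]\le2\big\langle\|d_W\|^2\big\rangle-R\le-\tfrac12R+4\delta H+2M. \tag{5}
$$

Outside a finite set, the right side is at most $-1$. Since $V\ge0$, that set is reached from every state in finite expected time. Some state is therefore visited infinitely often, so the chain enters a closed recurrent class. We now use Foster's criterion [13]: an irreducible chain is positive recurrent if some nonnegative function has finite drift everywhere and uniformly negative drift outside a finite set.

The ergodic theorem gives the existence of the time averages and the formula for $\sigma^2$. It also shows that $a_T/T$ converges, and recurrence forces the limit to be zero. Summing (5) over time and applying Fatou's lemma gives the bound on $\pi(R)$.

Finally, $a_t\bmod2$ is the simple random walk on the hypercube. Its only invariant law is uniform. ∎

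**Theorem 1.** *Consider random histories and fixed $s\ge2$. There is $z_0>0$ such that, for $z\le z_0$, any $B\ge0$ and a typical sample, $a_t$ enters a positive recurrent class and the game is informationally efficient. Moreover,*

$$
\lim_{T\to\infty}\frac1{TH}\sum_{t\le T}\sum_k\big(|a_t(k)|-1\big)_+^2\le C\,\frac{H+B^2}{N},
\qquad
1-\Pi\le C\,\frac{H+B^2}{N}.
$$

*For equal initial scores, both bounds are $Cz$.*

*Proof.* By (3), Lemma 3 applies with $a^*=0$, $\delta=Cz$ and $M=CzB^2$. Hence $\pi(R)\le Cz(H+B^2)$, which is the first bound.

It follows that $\pi\|a\|^2\le C(H+B^2)$. Since $|a(k)|\ge1$ on $W_0$, the frequency of steps whose history lies in $W_0$ is

$$
\frac1H\,\pi\langle|W_0|\rangle\le\frac1H\,\pi\big\langle\|a_{W_0}\|^2\big\rangle\le C\,\frac{H+B^2}{N}.
$$

A pair of occurrences that violates PTD moves $a(k)$ between two different even numbers. One of its two steps therefore joins the levels $|a(k)|=n$ and $n+1$, for some $n\ge1$. Each such outward step has $k\in W_0$. Because $a_0=0$, the inward steps cannot outnumber the outward ones. Violations thus number at most twice the steps in $W_0$, while even occurrences have frequency $1/2$. ∎

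For $B=0$, this is the sense in which the restriction to $|a(k)|\le1$ made in [8] is correct. The next result shows that a number of agents proportional to $H$ is also necessary for efficiency.

**Theorem 2.** *Consider random histories and fixed $s\ge2$. There is $z_1<\infty$ such that, for $z\ge z_1$, any $B\ge0$ and a typical sample,*

$$
\liminf_{T\to\infty}\ \frac1H\sum_k\left(\frac{a_T(k)}{T/H}\right)^2\ge c .
$$

*In particular, the game is not efficient.*

*Proof.* Put $v=N^{-1/2}\sum_{i,j}x_{ij}$. Fix one strategy index for each agent, and let $A$ be the sum of those strategies. The $H$ variables $v(k)\operatorname{sgn}A(k)$ are independent and sub-Gaussian, with a constant depending only on $s$. Their mean is $\mathbb E|A(k)|/\sqrt N\ge1/\sqrt3$. Their sum is therefore at least $H/2$, except with probability $e^{-cH}$.

There are $s^N$ choices of indices. For large $z$, a typical sample satisfies this inequality for all of them, and also has $\|v\|^2\le CH$.

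For such a sample, $v\cdot a_t$ has bounded increments and conditional drift at most $-1/2$. The strong law for martingales gives $\liminf(-v\cdot a_T/T)\ge1/2$. Cauchy–Schwarz completes the proof. ∎

## III. The standard deviation

We begin with equal initial scores. Write $\mu=\mu_s$ for the expected maximum of $s$ independent standard Gaussians. Let $f_n$ be the expected maximum of $s$ independent sums of $n$ fair signs.

If $a$ has $n$ entries $\pm1$ and all others zero, then $a\cdot g(a)=f_n$. By symmetry $g(a)$ is parallel to $a$, so $\|g(a)\|^2=\gamma_n$, where

$$
\gamma_n=\frac{f_n^2}{n},\qquad\gamma_0=0 .
$$

For $s=2$ this is $\gamma_n=n\big[4^{-n}\binom{2n}{n}\big]^2$. Define the ensemble average

$$
\Gamma_s(m)=2^{-H}\sum_{n=0}^H\binom Hn\gamma_n .
$$

**Theorem 3.** *Consider random histories, fixed $s\ge2$, $B=0$ and $z\le z_0$. For a typical sample,*

$$
\frac{\sigma^2}{N}=\frac{\Gamma_s(m)+O(\sqrt z)}{z},\qquad\text{where}\quad\Gamma_s(m)=\mu_s^2+O(H^{-1/2}). \tag{6}
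$$

*The implied constants depend only on $s$.*

The limiting coefficients are $\mu_2^2=1/\pi$ and $\mu_3^2=9/(4\pi)$. For $s=2$, the leading term is the one predicted in Eqs. (28)–(29) of [9], up to their normalization and their use of unordered pairs of strategies.

The proof uses the fact that the length of $g(a)$ hardly depends on the state.

**Lemma 4.** *If $B=0$ and $a\neq0$, then $\big|\,\|g(a)\|^2-\mu^2\big|\le C\|a\|_\infty/\|a\|$.*

*Proof.* The function $f(v)=\mathbb E\max_jx_j\cdot v$ is convex. The vector $g(a)$ is a subgradient of $f$ at $a$, and $a\cdot g(a)=f(a)$.

By the mean central limit theorem [14], a sum of independent centered variables with total variance 1 is within Wasserstein distance $\sum\mathbb E|X_i|^3$ of a standard Gaussian. Applying it to each of the $s$ scores gives

$$
\big|f(v)-\mu\|v\|\big|\le s\,\|v\|_3^3/\|v\|^2 .
$$

Normalize $\|a\|=1$ and put $\tau^2=\|a\|_\infty$, so that $\|a\|_3^3\le\tau^2\le1$. Then $a\cdot g(a)=\mu+O(\tau^2)$. For a unit vector $y\perp a$,

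$$
\tau\,y\cdot g(a)\le f(a+\tau y)-f(a)\le\tfrac12\mu\tau^2+C(\tau^2+\tau^3)\le C\tau^2 .
$$

The component of $g(a)$ orthogonal to $a$ therefore has squared length $O(\tau^2)$. ∎

*Proof of Theorem 3.* By (1), (4) and $\|g\|\le\sqrt s$,

$$
H\sigma^2/N^2=\pi\|g(a)\|^2+O(\sqrt z).
$$

Let $n$ be the number of odd entries of $a$. Under $\pi$ it is binomial with parameters $(H,1/2)$. Hence $\pi(\gamma_n)=\Gamma_s(m)$ and $\pi\big(1/(n+1)\big)\le2/H$. Lemma 4 gives $|\gamma_n-\mu^2|\le C/\sqrt{n+1}$, which proves the second statement in (6).

Take $R$ with center $a^*=0$. If $R(a)=0$, then $\|g(a)\|^2=\gamma_n$. Otherwise $R\ge1$, $\|a\|_\infty\le2\sqrt R$ and $\|a\|^2\ge(n+1)/2$. In both cases Lemma 4 yields

$$
\big|\,\|g(a)\|^2-\gamma_n\big|\le C\sqrt{R/(n+1)} .
$$

Since $\pi(R)\le CzH$, Cauchy–Schwarz bounds the average of the right side by $C\sqrt z$. ∎

The proofs of Theorems 1 and 3 use the sample only through (1). Taking a larger $\zeta$ there shows that, for fixed $m$, $H\sigma^2/N^2\to\Gamma_s(m)$ in probability as $N\to\infty$.

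The calculation in [8] gives equal weight to all $a\in\{-1,0,1\}^H$. That puts $n$ near $2H/3$, whereas the true value is near $H/2$. Since $\gamma_n\to\mu^2$, the two ensembles give the same leading term at large $m$. This explains why the equal weights work.

We now turn to unequal initial scores. Here the defects of the sample can contribute at leading order, and they can make the agents do better than chance. Put $\ell=\ln(1/z)$ and

$$
q(u)=\tfrac12\big[\{u\}^2+(1-\{u\})^2\big],
$$

where $\{u\}$ is the fractional part of $u$.

**Theorem 4.** *Consider random histories, fixed $s\ge2$ and Gaussian initial scores with $B>0$.*

*(a) For $z$ below a constant depending only on $s$, and a typical sample,*

$$
\frac{cN}{H+B^2}-Cz\ell^3\ \le\ \frac{\sigma^2}{N}\ \le\ \frac{CN}{H+B^2}+Cz\ell^3 .
$$

*(b) Let $B^2=\beta N$ with $\beta>0$ fixed. As $z\to0$ and $m\to\infty$, at any relative speed,*

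$$
\frac{\sigma^2}{N}\ \longrightarrow\ \frac{\mu_s^2}{\beta}\ \mathbb E\,q\!\left(\frac{\sqrt\beta\,G}{\mu_s}\right) \tag{7}
$$

*in probability, where $G$ is a standard Gaussian.*

Since $q\le1/2$, the limit (7) is below the random-choice value 1 whenever $\beta>\mu_s^2/2$. For $B\ge N/\sqrt H$, part (a) gives $\sigma^2/N\le Cz\ell^3$. The existence of high- and low-volatility branches was predicted in [11] for the batch game. The inverse dependence on $B^2$, and the role of fractional parts, were found without proof by Wong, Lim and Gao [12] for $s=2$.

When $B>0$ there are almost surely no ties at rational states, so we may write $A=A(a)$. The following linearization is proved in the Appendix.

**Lemma 5.** *Let $B>0$, let $z$ be small, and put $\kappa=\mu N/B$. For a typical sample there is $a^*\in\mathbb R^H$, with $\|a^*\|\le C\sqrt z\,B$, such that*

$$
\|A(a)-\kappa d\|\le C\eta\kappa\|d\|+CH\ell^{3/2}/\eta,\qquad d=a-a^*, \tag{8}
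$$

*for all $\eta\in[\sqrt z,1]$ and all $a\in\mathbb Z^H$ with $\|a\|\le\eta B$.*

*Proof of Theorem 4.* Use the center $a^*$ in Lemma 3, and let $z^{1/4}\le\eta\le1$. For small $z$ we have $\|a^*\|\le\eta B/2$. We claim that

$$
\|d_W\|\le C\eta\|d\|+CBz\ell^{3/2}/\eta\qquad\text{for all }a\in\mathbb Z^H. \tag{9}
$$

For $\|a\|\le\eta B$ this follows from (8), because $|A(k)-\kappa d(k)|\ge\kappa|d(k)|$ on $W$.

For $\|a\|>\eta B$ we have $\|d\|\ge\|a\|/2$. Each $k\in W$ either belongs to $W_0$ or satisfies $|d(k)|\le|a^*(k)|$. Thus (3) gives

$$
\|d_W\|\le\|a^*\|+\|a_{W_0}\|\le C\sqrt z\,(\|a\|+B)\le C(\sqrt z/\eta)\|d\|\le C\eta\|d\|,
$$

which proves (9).

*(a)* Take $\eta$ to be a sufficiently small constant. Lemma 3 and (9) give

$$
\pi\|d\|^2\le C\,(H+B^2z^2\ell^3).
$$

Put $u=\min(1,\|d\|/B)$. For every $a\in\mathbb Z^H$,

$$
cNu-CH\ell^{3/2}\le\|A(a)\|\le CNu+CH\ell^{3/2}. \tag{10}
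$$

For $\|a\|\le\eta B$ this follows from (8). For $\|a\|>\eta B$ we have $u\ge\eta/2$, and Lemmas 1 and 2 give $cN\le\|A\|\le CN$.

Whenever $a(k)$ and the integer nearest to $a^*(k)$ have different parities, $|d(k)|\ge1/2$. The parities are fair bits, so $\|d\|^2\ge H/8$ with $\pi$-probability at least $1/2$. Together with the bound on $\pi\|d\|^2$, this gives

$$
\frac{cH}{H+B^2}\le\pi(u^2)\le\frac{CH}{H+B^2}+Cz^2\ell^3 .
$$

Part (a) now follows from (4) and (10).

*(b)* Constants may now depend on $\beta$. Take $\eta=z^{1/4}$ and put $\varepsilon=z^{1/4}\ell^{3/2}$, which tends to zero. Inequality (9) gives $\|d_W\|\le C\varepsilon(\|d\|+\sqrt H)$. By Lemma 3, $\pi(R)\le C\varepsilon^2H$ and $\pi\|d\|^2\le CH$.

For all $a\in\mathbb Z^H$,

$$
\|A(a)-\kappa d\|\le C\kappa\big(\varepsilon\|d\|+\varepsilon\sqrt H+\sqrt R\big). \tag{11}
$$

For $\|a\|\le\eta B$ this follows from (8). Otherwise $\|d\|\ge\eta B/2\ge2\sqrt H$ for small $z$. Since $\|d\|\le\sqrt R+\sqrt H$, we get $\|d\|\le2\sqrt R$, and (10) gives (11).

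Let $d^\circ(k)$ be the distance from $d(k)$ to $2\mathbb Z$. Then

$$
0\le|d(k)|-d^\circ(k)\le2\big(|d(k)|-1\big)_+ .
$$

By (11), $\|A\|/\kappa$ and $\|d^\circ\|$ therefore differ by $O(\varepsilon\sqrt H)$ in $L^2(\pi)$. According to the parity of $a(k)$, the number $d^\circ(k)$ equals $\{a^*(k)\}$ or $1-\{a^*(k)\}$. Each case has probability $1/2$, so (4) gives

$$
\frac{\sigma^2}{N}=\frac{\mu^2}{\beta}\,\frac1H\sum_kq\big(a^*(k)\big)+O(\varepsilon).
$$

At $a=0$, inequality (8) gives $\|a^*+A(0)/\kappa\|\le C\varepsilon\sqrt H$. The function $q$ is even and 1-Lipschitz, so we may replace $a^*$ by $A(0)/\kappa$ at a cost $O(\varepsilon)$.

At $a=0$ the agents' choices depend only on $b$. The coordinates of $A(0)$ are thus independent sums of $N$ fair signs. The central limit theorem and Chebyshev's inequality give (7). ∎

## IV. Conclusions

For random histories and fixed $s$, the minority game has an informationally efficient phase at small $z$ and an inefficient phase at large $z$. At small $z$ and with equal initial scores, the two approximations of [8] hold over an infinite time, with errors that do not grow with $m$. In particular, Theorem 3 carries out the extension to $s\ge3$ suggested there. Theorem 4 shows that diverse initial scores turn the same crowded population into one that does better than coin tossing.

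Several questions remain open. We do not locate the transition between $z_0$ and $z_1$. We do not prove that $\sigma^2/N$ and $\Pi$ converge as $m\to\infty$ at a fixed $z>0$, and we do not claim that the bound $1-\Pi=O(z)$ is sharp.

We also do not treat real histories. Inequality (3) holds whatever rule generates the histories, but the drift estimate (5) needs the uniform draw. A real history could favor the set $W_0$, and the simulations in [10] suggest that (6) does not then hold uniformly in $m$.

## Appendix

Both estimates below are uniform laws of large numbers. Estimates of this type are familiar in one-bit compressed sensing [15,16]. We repeatedly use a $1/2$-net of the unit sphere of $\mathbb R^H$ with at most $5^H$ points. For such a net, $\|v\|\le2\max_y y\cdot v$.

*Proof of Lemma 1.* Ties are broken independently by different agents, so $\langle\|A-\langle A\rangle\|^2\rangle\le NH\le\zeta N^2$. It remains to bound $\langle A\rangle-Ng(a)$.

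For a nonempty $J\subset\{1,\dots,s\}$, let $D_{a,J}$ be the set of possible agents whose best strategies at $a$ are exactly those indexed by $J$. For a unit vector $y$, put $w_{i,J}=|J|^{-1}\sum_{j\in J}y\cdot x_{ij}$. Then

$$
y\cdot\langle A\rangle=\sum_J\sum_iw_{i,J}\,\mathbf 1_{D_{a,J}}(i),
$$

and the expectation of this sum is $Ny\cdot g(a)$.

Fix $y$ and $J$, and drop $J$ from the notation. Let $Z$ be the supremum over $a\in\mathbb Q^H$ of the absolute deviation of the inner sum from its mean. For $p\ge1$, symmetrization with independent fair signs $\epsilon_i$ gives

$$
\|Z\|_{L^p}\le2\,\Big\|\sup_a\Big|\sum_i\epsilon_iw_i\mathbf 1_{D_a}(i)\Big|\Big\|_{L^p}.
$$

Each $D_a$ is an intersection of at most $s^2$ half-spaces in $\mathbb R^{s(H+1)}$. These sets, together with the empty set, therefore form a class of VC dimension at most $CH$. We use two standard results [17, Theorems 8.3.18 and 8.1.6].

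- For every probability measure $\nu$, a class of VC dimension $D$ has $L^2(\nu)$ covering numbers at most $(2/r)^{CD}$ at radius $r<1$.
- For a process with sub-Gaussian increments, the oscillation has $L^p$ norm at most a constant times the sum of Dudley's entropy integral and $\sqrt p$ times the diameter.

Condition on the sample, and let $\nu$ give agent $i$ the mass $w_i^2/\|w\|^2$. The case $w=0$ is trivial. The two results bound the conditional $L^p$ norm of the supremum by $C(\sqrt H+\sqrt p)\|w\|$.

The $w_i$ are independent and sub-Gaussian, so $\|w\|$ has $L^p$ norm at most $C(\sqrt N+\sqrt p)$. Taking $p=3\zeta N$ gives $\|Z\|_{L^p}\le C\sqrt\zeta\,N$. By Markov's inequality, $Z\le C\sqrt\zeta\,N$ except with probability $e^{-3\zeta N}$. A union bound over $J$ and the net completes the proof, since $5^H\le e^{2\zeta N}$. ∎

*Proof of Lemma 5.*

*The pool is nearly linear.* For $v\in\mathbb R^s$, let $p_j(v)$ be the probability that $v_j+G_j$ is the largest of the $v_l+G_l$, where the $G_l$ are independent standard Gaussians. As a Gaussian convolution of a bounded function, $p_j$ has bounded second derivatives. We have

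$$
g(a)=\mathbb E\sum_jx_j\,p_j(x_1\cdot a/B,\dots,x_s\cdot a/B).
$$

Gaussian integration by parts gives $\sum_j\partial_jp_j(0)=\mu$. Differentiating $g$, and using the bounded third moments of $y\cdot x_j$ for unit $y$, we obtain

$$
\big\|Dg(a)-(\mu/B)I\big\|_{\rm op}\le C\|a\|/B^2 . \tag{A1}
$$

*The center.* The sum of the best scores,

$$
F(a)=\sum_i\max_j\,(x_{ij}\cdot a+b_{ij}),
$$

is convex and piecewise affine, with gradient $A(a)$ at rational points. Every subgradient at a real point is a convex combination of limits of such gradients. Since $g$ is continuous, (1) gives $\|A-Ng(a)\|\le C\sqrt z\,N$ for every real $a$ and every subgradient $A$ at $a$.

By Lemma 2, $a\cdot A>0$ whenever $\|a\|\ge C\sqrt z\,B$, provided $z$ is small. So $F$ has a minimizer $a^*$ with $\|a^*\|\le C\sqrt z\,B$, and $0$ is a subgradient there.

*The increments of the sample.* We claim that, for a typical sample and all rational $a,a'$ of norm at most $B$,

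$$
\big\|A(a)-A(a')-N[g(a)-g(a')]\big\|\le C\sqrt{NH\ell\,\|a-a'\|/B}+CH\ell^{3/2}. \tag{A2}
$$

Choose a rational $z^2B$-net of this ball with at most $e^{CH\ell}$ points. Fix two net points $a,a'$ and a unit vector $y$, and put $\Delta=\|a-a'\|/B$. Let $Z_i$ be the contribution of agent $i$ to $y\cdot(A(a)-A(a'))$.

Given her strategies, she changes her choice only if some $b_{ij}-b_{il}$ falls in an interval of length $|(x_{ij}-x_{il})\cdot(a-a')|$. Its density is at most $1/B$. Cauchy–Schwarz and Khintchine's inequality therefore give

$$
\mathbb E|Z_i|^p\le C^p\,p!\,\Delta\qquad(p\ge2).
$$

Bernstein's inequality [18, Theorem 2.10] bounds $|\sum_i(Z_i-\mathbb EZ_i)|$ by $C(\sqrt{N\Delta\lambda}+\lambda)$, except with probability $2e^{-\lambda}$. Take $\lambda$ to be a large multiple of $H\ell$. A union bound proves (A2) for all pairs of net points.

To pass to other points, we use three further properties of a typical sample.

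1. At each net point, at most $CH\ell$ agents have two scores within $zB$ of each other. Their number is binomial with mean at most $s^2H$, so Chernoff's bound can be summed over the net.
2. For all $v$, $\sum_{i,j}(x_{ij}\cdot v)^2\le CN\|v\|^2$. This is the standard norm bound for a random sign matrix [17, Theorem 4.4.5].
3. For $r=CH\ell$, every signed sum of at most $r$ of the $Ns$ strategies has norm at most $C'H\ell^{3/2}$. There are at most $(2eNs/r)^r\le e^{C''H\ell^2}$ such sums. Each projection of one is sub-Gaussian with variance parameter $r$, so Hoeffding's inequality and the sphere net suffice.

Move a rational point $a$ to a nearest net point. By property 2, at most $CNz^2\le CH$ scores change by more than $zB/2$. By property 1, at most $CH\ell$ agents then change strategy. By property 3, $A$ changes by at most $CH\ell^{3/2}$. Also $Ng$ changes by at most $CNz^2\le CH$, by (A1). Moving both $a$ and $a'$ changes $\Delta$ by at most $2z^2$, which adds at most $CH\sqrt\ell$ to the first term in (A2). This proves (A2).

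Finally, let $a'$ tend to $a^*$ through each affine piece of $F$ that meets $a^*$, and take convex combinations. This extends (A2) to $a'=a^*$, with $A(a')$ replaced by the subgradient $0$.

If $\|a\|\le\eta B$ and $\eta\ge\sqrt z$, then (A1) gives

$$
\big\|N[g(a)-g(a^*)]-\kappa d\big\|\le C\eta\kappa\|d\| .
$$

Together with $\sqrt{NH\ell\|d\|/B}\le\eta N\|d\|/B+H\ell/\eta$, this yields (8). ∎
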